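\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb,algorithm,algorithmic}
\usepackage[margin=22mm]{geometry}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{rmk}[thm]{Remark}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\UU}{\mathbb{U}}
\newcommand{\rI}{\mathrm{I}}
\newcommand{\kl}{\mathrm{kl}}
\newcommand{\Prob}{\mathrm{Prob}}
\newcommand{\eps}{\varepsilon}

\title{Causal Bandits with Arbitrary Interventions:\\ The Exact Leading Rate and an Unavoidable Logarithm}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
In the causal bandit problem, a learner performs $T$ experiments from a given set $\cA$ of interventions on a known causal graph with $N$ binary nodes. It then recommends an intervention meant to maximize the mean of a target node. The $C$ conditional probabilities of the graph are unknown. Earlier simple regret bounds for arbitrary $\cA$ grow with $|\cA|$, carry factors of $\log T$, and need $T$ to be a large polynomial in $N$.

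We show that regret $O(\sqrt{C/T}+C\log C/T)$ is achievable for every graph, every $\cA$ and every $T$. For each in-degree $2\le d\le\sqrt N$, we give instances with $C=\Theta(N2^d)$ that force regret $\Omega(\min\{1,\sqrt{C/T}+C\log N/(T\log\log N)\})$. The minimax rate is therefore $\Theta(\sqrt{C/T})$, with no logarithmic factor, once $T\ge C\log^2C$. This rate fails at somewhat smaller budgets: constant accuracy can require $\Omega(C\log N/\log\log N)$ experiments.
\end{abstract}

\section{Introduction}

A bandit problem models experimentation under a budget. The learner makes $T$ trials with arms from a set $\cA$ and then recommends one arm. It is judged by its simple regret, the expected gap between the best arm and the recommended one. For unrelated arms and $T\ge|\cA|$, the best possible regret is $\Theta(\sqrt{|\cA|/T})$ \cite{auer,moss}. We seek an equally precise answer for arms that are related through a causal graph.

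In the causal bandit problem of Lattimore et al.~\cite{llr}, an arm is an intervention that fixes some nodes of a causal graph, and the learner observes how all the other nodes respond. A retailer, for example, may try combinations of promotions and record visits, sign-ups and purchases. The combinations are exponentially many, but they act through the same conditional probability tables. We write $C$ for the total number of rows in these tables. A graph with $N$ binary nodes and in-degree at most $d$ has $C\le N2^d$.

Yabe et al.~\cite{yabe} were the first to treat an arbitrary set $\cA$ with all tables unknown. The proof of their main theorem gives regret
\begin{equation}\label{eq:yabe}
O\left(\sqrt{\frac{\max\{\gamma^*,N\}\log(|\cA|T)}{T}}+\frac{NC^7\log T}{T}\right),
\end{equation}
where $\gamma^*\le NC$ is the value of an experimental design problem. Sawarni et al.~\cite{sawarni} obtained $O(\sqrt{Nd2^d\log|\cA|/T}\,\log T)$ for $T$ of order at least $N^3$, by allowing experiments outside $\cA$. In both bounds, $\log|\cA|$ can be of order $N$.

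\paragraph{Main contribution}
We keep the model of \cite{yabe}, in which experiments are confined to $\cA$, and prove the regret bound
\[
O\left(\sqrt{\frac CT}+\frac{C\log C}{T}\right)
\]
with a universal constant and no condition on $T$ (Theorem~\ref{thm:upper}). For bounded in-degree and $T\ge N\log^2N$, this is $O(\sqrt{N/T})$, which is optimal up to a constant factor.

By analogy with unrelated arms, one might expect the second term to be an artifact of the proof. We show that it is necessary, up to a factor $\log\log N$ when $d=O(\log N)$ (Theorem~\ref{thm:lower}). A causal bandit with $C$ parameters can thus be harder, by an unbounded factor, than a bandit with $C$ arms. The hard instance makes the learner search the same rows at $\Theta(\log N)$ levels of precision, one level after another.

For the upper bound, we must keep three sources of logarithms out of the leading term: a union bound over interventions, a union bound over rows, and the harmonic sum over the visits to a row. We use posterior sampling, and we weight each row by its contribution to the variance of the reward under the optimal intervention. The main step shows that these weights are nearly preserved when the intervention chosen for a sampled model is run in the true model. This remains true when the learner has adaptively stopped sampling some rows at misleading estimates. Our results concern the number of experiments, and we make no claim of computational efficiency.

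\paragraph{Related studies}
The bounds for general graphs in \cite{llr,lu} assume that the distribution of the target's parents is known under each intervention. Xiong and Chen~\cite{xiong} prove gap-dependent bounds. Elahi et al.~\cite{elahi} analyze posterior sampling with unknown tables, with a worst-case bound polynomial in $|\cA|$.

Logarithmic factors were removed for unrelated arms by Audibert and Bubeck~\cite{moss}, and for posterior sampling by Bubeck and Liu~\cite{bubeckliu}. For tabular Markov decision processes, Zamir et al.~\cite{zamir} address the logarithmic gap in minimax regret. Goo and Hong~\cite{goo} show that posterior sampling has optimal leading-order Bayesian regret, up to logarithms, under arbitrary priors.

We borrow posterior sampling from Thompson~\cite{thompson}, and the exchange of the true and sampled models from \cite{russo,osband}. The use of the law of total variance follows work in reinforcement learning such as \cite{azar}. The passage from Bayesian to worst-case regret follows \cite{bdkp}. The gates in our lower bound are a statistical variant of the combination locks familiar from reinforcement learning.

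\paragraph{Outline}
Section~\ref{sec:problem} defines the problem. Section~\ref{sec:alg} gives the algorithm and states both bounds, and Section~\ref{sec:proofs} proves them.

\section{Causal bandit problem}\label{sec:problem}

Let $G$ be a directed acyclic graph on nodes $1,\dots,N$, listed in topological order. Node $n$ has parent set $\cP_n$ and carries a variable $V_n\in\{0,1\}$. A \emph{row} is a pair $j=(n,\pi)$ with $\pi\in\{0,1\}^{\cP_n}$, so there are $C=\sum_n2^{|\cP_n|}$ rows. A \emph{model} $\alpha\in[0,1]^C$ assigns a probability $\alpha_j$ to each row.

An intervention is a vector $A\in\{0,1,*\}^N$. An experiment with $A$ generates $V_1,\dots,V_N$ in order. If $A_n\ne*$, then $V_n=A_n$. Otherwise node $n$ is \emph{free}, the experiment \emph{visits} the row $j_n=(n,V_{\cP_n})$, and $V_n=1$ with probability $\alpha_{j_n}$. Let $\mu_\alpha(A)$ be the probability that $V_N=1$.

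The learner knows $G$, a nonempty set $\cA$ of interventions, and $T$. It adaptively performs at most $T$ experiments from $\cA$, observes all variables in each, and outputs $\hat A\in\cA$. Let $A(\alpha)$ maximize $\mu_\alpha$ over $\cA$, with ties broken by a fixed rule. The simple regret is
\[
R_T(\alpha)=\mu_\alpha(A(\alpha))-E[\mu_\alpha(\hat A)].
\]
The minimax regret is $R_T^*(N,d)=\sup_{G,\cA}\inf_{\text{learner}}\sup_\alpha R_T(\alpha)$, where $G$ has $N$ nodes and in-degree at most $d$. Logarithms are natural, and $f\lesssim g$ means $f\le cg$ for a universal constant $c$.

\section{Proposed Algorithm}\label{sec:alg}

\subsection{Outline of the proposed algorithm}

Suppose first that $\alpha$ is drawn from a known prior $\Pi$ of finite support. Algorithm~\ref{alg:main} has three phases. The first finds interventions that reach the rows relevant to $A(\alpha)$. The second repeats those interventions. This gives each row a new sample whose size is independent of its values. The third phase selects the output, with the new samples as a warm start.

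\begin{algorithm}[h]
\caption{Posterior sampling with replay}\label{alg:main}
\begin{algorithmic}[1]
\REQUIRE a prior $\Pi$; put $T_0=\lfloor T/5\rfloor$ (if $T_0=0$, return any intervention)
\STATE \textbf{First phase.} For $t\in I_1=\{1,\dots,2T_0\}$, draw $\theta^t$ from the posterior of $\alpha$ given all earlier experiments, and experiment with $A_t=A(\theta^t)$.
\STATE \textbf{Second phase.} For $t\in I_2=\{2T_0+1,\dots,4T_0\}$, experiment with $A_t=A_{t-2T_0}$.
\STATE \textbf{Third phase.} For $t\in I_3=\{4T_0+1,\dots,5T_0\}$, proceed as in the first phase.
\STATE \textbf{return} $\hat A=A_t$ for a uniformly random $t\in I_3$.
\end{algorithmic}
\end{algorithm}

\subsection{Removing the prior}

Consider the zero-sum game in which one player picks a deterministic learner, the other picks $\alpha$ from the grid $\{0,T^{-3},2T^{-3},\dots,1\}^C$, and the payoff is $R_T(\alpha)$. Both strategy sets are finite, so a linear program yields an optimal mixed strategy for the first player. We call it the \emph{prior-free learner}. It depends only on $G$, $\cA$ and $T$.

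\subsection{Regret bound}

\begin{thm}\label{thm:upper}
For every $G$, $\cA$ and $T\ge1$, the prior-free learner satisfies
\[
\sup_\alpha R_T(\alpha)\lesssim\sqrt{\frac CT}+\frac{C\log C}{T}.
\]
For every prior $\Pi$ of finite support, Algorithm~\ref{alg:main} satisfies the same bound on $E_{\alpha\sim\Pi}R_T(\alpha)$.
\end{thm}

\begin{thm}\label{thm:lower}
There is a universal $N_0$ such that, for $N\ge N_0$, $2\le d\le\sqrt N$ and $T\ge1$,
\[
R_T^*(N,d)\gtrsim\min\left\{1,\ \sqrt{\frac{N2^d}{T}}+\frac{N2^d\log N}{T\log\log N}\right\}.
\]
\end{thm}

Since $C\le N2^d$, the two theorems have the following consequences.

\begin{cor}
Let $N\ge N_0$, $2\le d\le\sqrt N$ and $\bar C=N2^d$.
\begin{itemize}
\item[(i)] If $T\ge\bar C\log^2\bar C$, then $R_T^*(N,d)=\Theta(\sqrt{\bar C/T})$.
\item[(ii)] If $T/\bar C\to\infty$ and $T/\bar C=o((\log N/\log\log N)^2)$, then $R_T^*(N,d)/\sqrt{\bar C/T}\to\infty$.
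\item[(iii)] If $d=O(\log N)$, the bounds determine $R_T^*(N,d)$ within a factor $O(\log\log N)$ for every $T$.
\end{itemize}
\end{cor}

\begin{rmk}
For $T\ge2$, our upper bound is at most a constant times \eqref{eq:yabe} unless both $T>N^2C^{13}$ and $C>\max\{\gamma^*,N\}\log(|\cA|T)$. Even then, one learner attains the smaller of the two bounds. It gives a third of the budget to each method and uses the last third to compare the two outputs. The comparison adds $O(T^{-1/2})$ to the regret.
\end{rmk}

\section{Proofs}\label{sec:proofs}

Section~\ref{sec:tech} collects estimates for a single row. Section~\ref{sec:transfer} compares a sampled model with the true one. Section~\ref{sec:cover} analyzes the first two phases, and Section~\ref{sec:final} completes the proof of Theorem~\ref{thm:upper}. Section~\ref{sec:lower} proves Theorem~\ref{thm:lower}.

In Sections~\ref{sec:tech}--\ref{sec:final} we put
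\[
x=T/C,\qquad z=4\log x,\qquad \eta=x^{-1/20},\qquad p=\frac{z\log T}{x}+\frac1{\sqrt x}.
\]
The regret never exceeds $1$, so we may assume that $x$ exceeds both $\log C$ and a large universal constant. Then $\log T\le2x$ and $N/T\le1/4$.

\subsection{Technical lemmas}\label{sec:tech}

Let $\rI(\cdot)$ be the indicator function. For $a,b\in[0,1]$, let $\kl(a,b)$ be the Bernoulli relative entropy, and put
\[
\sigma(a)=\sqrt{a(1-a)},\qquad D(a,b)=(\sqrt a-\sqrt b)^2+(\sqrt{1-a}-\sqrt{1-b})^2 .
\]
Then $\sqrt D$ is a metric, $D(a,b)\le\kl(a,b)\le(a-b)^2/\sigma(b)^2$, and
\begin{equation}\label{eq:hell}
|a-b|\le3\sigma(a)\sqrt{D(a,b)}+D(a,b).
\end{equation}
To see \eqref{eq:hell}, assume $a\le1/2$ by symmetry, and use $|a-b|\le\sqrt D(2\sqrt a+\sqrt D)$ and $a\le2\sigma(a)^2$. We also use the following standard inequalities.

\begin{prop}\label{prop:standard}
\begin{itemize}
\item[(i)] (Hoeffding) A sum of $m$ independent variables in $[0,1]$ exceeds its mean by $s>0$ with probability at most $e^{-2s^2/m}$. The same holds for the lower tail.
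\item[(ii)] (Chernoff) A binomial variable $B$ with mean $\nu$ satisfies $\Prob(B\le\nu/3)\le e^{-2\nu/9}$, $\Prob(B\ge2\nu)\le e^{-\nu/3}$ and $\Prob(B\ge s)\le(e\nu/s)^s$ for $s>0$.
\item[(iii)] Let $Y$ be a finite sum of adapted variables in $[0,1]$, and let $\nu$ be the sum of their conditional means given the past. Then $Ee^{Y-2\nu}\le1$ and $Ee^{\nu/2-Y}\le1$.
\item[(iv)] (Uniform convexity, see \cite{bcl}) For $1<r\le2$, $a\in[0,1]$ and real vectors $s,s'$,
\[
a\|s\|_r^2+(1-a)\|s'\|_r^2\ge\|as+(1-a)s'\|_r^2+(r-1)\sigma(a)^2\|s-s'\|_r^2 .
\]
\end{itemize}
\end{prop}

The confidence parameter $z$ is too small for a union bound over the rows. The next lemma measures by how much a row violates its confidence interval.

\begin{lem}\label{lem:row}
Let $q(i)$ be the mean of the first $i$ terms of an i.i.d.\ Bernoulli$(a)$ sequence, with $q(0)=1/2$.
\begin{itemize}
\item[(i)] $E\sup_{i\ge k}D(a,q(i))^2\lesssim(k+1)^{-2}$ for every $k\ge0$.
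\item[(ii)] There is a function $\xi\ge0$ of $a$ and the sequence such that $E\xi\lesssim x^{-3}$ and, for all $0\le i\le T$,
\begin{equation}\label{eq:conf}
|q(i)-a|\le4\sigma(a)\sqrt{\frac z{i+1}}+\frac{4z}{i+1}+\sigma(a)\sqrt{\frac\xi{i+1}}.
\end{equation}
\end{itemize}
\end{lem}

\begin{proof}
Both claims are trivial if $\sigma:=\sigma(a)=0$, so let $\sigma>0$.

(i) The case $k=0$ follows from $D\le2$. Let $k\ge1$ and $s>0$. At most two values $a'$ have $\kl(a',a)=s$. If $\kl(q(i),a)>s$, then for one of them the likelihood ratio of $a'$ to $a$ after $i$ terms is at least $e^{is}$. These ratios are nonnegative martingales with mean one. The maximal inequality gives $\Prob(\sup_{i\ge k}D(a,q(i))>s)\le2e^{-ks}$, and integration proves (i).

(ii) Let $S_i=i(q(i)-a)$. For each power of two $m<2T$, put $c_m=2\sigma\sqrt{zm}+2z$ and $\kappa=\min\{1,\sqrt{z/(m\sigma^2)}\}$. Then $\kappa^2m\sigma^2\le z$ and $\kappa c_m\ge2z$. We have $\cosh s-1=2\sinh^2(s/2)$, and $\sinh(s+s')\ge e^ss'$ for $s,s'\ge0$. Therefore
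\[
(|S_m|-c_m)_+^2\le2\kappa^{-2}e^{-\kappa c_m}\bigl(\cosh(\kappa S_m)-1\bigr).
\]
Since $\kappa\le1$, we also have $E\cosh(\kappa S_m)-1\le e^{\kappa^2m\sigma^2}-1\le\kappa^2m\sigma^2e^z$. By Doob's inequality, $B_m=\max_{i\le m}(|S_i|-c_m)_+$ satisfies $EB_m^2\le8m\sigma^2e^{-z}$.

Define $\xi=\sum_m4B_m^2/(m\sigma^2)$. Then $E\xi\lesssim e^{-z}\log T\lesssim x^{-3}$. For $i\ge1$, take $m$ with $i\le m<2i$ and divide $|S_i|\le c_m+B_m$ by $i$ to get \eqref{eq:conf}. The case $i=0$ is trivial.
\end{proof}

\begin{lem}\label{lem:error}
Suppose that numbers $a,q=q(i)\in[0,1]$ and $\xi\ge0$ satisfy \eqref{eq:conf}. For any $a'\in[0,1]$, put
\begin{equation}\label{eq:epsdelta}
\eps=625\left(\frac z{i+1}+D(a',q)\right),\qquad\delta=\eps^2+\sigma(a')^2\,\rI(\sigma(a')^2\le\eps).
\end{equation}
Then $|a'-a|\le\sigma(a)\sqrt\eps\,(1+\sqrt\xi)+\delta$.
\end{lem}

\begin{proof}
Write $s=\eps/625$, $\sigma=\sigma(a)$ and $\Delta=|a'-a|$. From \eqref{eq:hell} and $\sigma(q)\le\sigma+\sqrt{|q-a|}$, we get $|a'-q|\le3\sigma\sqrt s+|q-a|+4s$. With \eqref{eq:conf}, this gives
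\[
\Delta\le11\sigma\sqrt s+2\sigma\sqrt{\xi s}+12s.
\]
The claim follows if $s\le\sigma^2$ or $\Delta\ge24s$. Otherwise $\sigma(a')^2\le\sigma^2+\Delta\le\eps$, and
\[
\Delta\le a(1-a')+a'(1-a)=\sigma^2+\sigma(a')^2+\Delta^2\le\sigma\sqrt s+\delta.\qedhere
\]
\end{proof}

\subsection{Accuracy of a sampled model}\label{sec:transfer}

Fix a model $\theta$, the intervention $A=A(\theta)$, and a number $\xi_j\ge0$ for each row. For a model $\alpha$, let $E_\alpha$ and $\Prob_\alpha$ refer to one experiment with $A$ under $\alpha$.

A \emph{process} is a sequence $F_1,\dots,F_{N+1}$ in which $F_n$ is a function of $V_1,\dots,V_{n-1}$. Let $P_\alpha F_{n+1}$ be the average of $F_{n+1}$ over $V_n$, generated according to $\alpha$ and $A$. This is defined for every prefix, including those of probability zero. For a free node $n$, let $\partial F_n$ be the value of $F_{n+1}$ at $V_n=1$ minus its value at $V_n=0$. Then
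\begin{equation}\label{eq:diff}
P_\alpha F_{n+1}-P_\theta F_{n+1}=(\alpha_{j_n}-\theta_{j_n})\,\partial F_n .
\end{equation}
We abbreviate $\sigma_n=\sigma(\theta_{j_n})$ and $\xi_n=\xi_{j_n}$, and likewise for other quantities indexed by rows. At intervened nodes, all such quantities and all increments below are zero.

Let $M_{N+1}=V_N$ and $M_n=P_\theta M_{n+1}$. The \emph{weight} $w_n$ of the visit at node $n$ is the least number in $\{2^{-k}:0\le k\le\lceil\log_2T\rceil\}$ that is at least $\sigma_n^2(\partial M_n)^2$. The \emph{type} of the visit is $(j_n,w_n)$. There are at most $T^2$ types. With $\mathbf e$ denoting unit vectors indexed by types, define
\[
U_{N+1}=0,\qquad U_n=w_n\mathbf e_{(j_n,w_n)}+P_\theta U_{n+1},\qquad u_\theta=U_1 .
\]
Thus $u_\theta$ records where the variance of the reward arises. We have $w_n\le2\sigma_n^2(\partial M_n)^2+1/T$, and $V_N$ has variance at most $1/4$ given any prefix. The law of total variance therefore gives $\|U_n\|_1\le3/4$. We treat these vectors as measures, and write $U_n(\varphi)$ and $U_n(S)$ for a function $\varphi$ and a set $S$ of types.

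To account for rows with $\xi_j>0$, put $g_n=|\partial M_n|+\|\partial U_n\|_1$ and define, backwards in $n$,
\[
Z_{N+1}=0,\qquad b_n=\xi_n\sigma_n^2(g_n+|\partial Z_n|)^2,\qquad Z_n=\min\{1,\ xb_n+P_\theta Z_{n+1}\}.
\]

\begin{prop}\label{prop:transfer}
Let $S$ be a set of types. Suppose that a model $\alpha$ and numbers $\eps_j,\delta_j\ge0$ satisfy
\begin{equation}\label{eq:hyp}
\Delta_j:=|\alpha_j-\theta_j|\le\sigma(\theta_j)\sqrt{\eps_j}\,(1+\sqrt{\xi_j})+\delta_j\quad\text{for all }j.
\end{equation}
Let $\tau$ be the first $n$ with $Z_n+U_n(S)\ge\eta^2$, or $N+1$ if there is none. Define
\[
u'(\varphi)=E_\alpha\sum_{n<\tau}w_n\varphi(j_n,w_n),\qquad
\Gamma=E_\alpha\sum_{n\le N}(\eps_n+\eta^{-4}\delta_n)+\eta^{-4}\bigl(Z_1+u_\theta(S)\bigr).
\]
Then the following hold.
\begin{itemize}
\item[(i)] $u'(S)\lesssim\eta^2\Gamma$.
\item[(ii)] For every $\varphi\ge0$, both $u'(\varphi)\lesssim u_\theta(\varphi)+\|\varphi\|_\infty\Gamma$ and $u_\theta(\varphi)\lesssim u'(\varphi)+\|\varphi\|_\infty\Gamma$.
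\item[(iii)] With $\lambda_n=\min\{\Delta_n|\partial M_n|,\sqrt{w_n\eps_n}\}$,
\[
\mu_\theta(A)-\mu_\alpha(A)\le E_\alpha\sum_{n<\tau}\lambda_n+O(\Gamma/\log x).
\]
\end{itemize}
\end{prop}

The proof rests on a one-step inequality.

\begin{lem}\label{lem:drift}
Assume \eqref{eq:hyp}. If a process $H$ satisfies $H\ge\kappa>0$ and $|\partial H_n|\le\min\{2,g_n+|\partial Z_n|\}$, then
\[
P_\alpha\log H_{n+1}\le\log H_n-\frac{H_n-P_\theta H_{n+1}}{H_n}+2\eps_n+\frac{b_n}{\kappa^2}+\frac{2\delta_n}\kappa .
\]
\end{lem}

\begin{proof}
At an intervened node, the claim follows from $\log s\le s-1$. At a free node, let $a$ be the point nearest to $\alpha_{j_n}$ subject to $|a-\theta_{j_n}|\le\sigma_n\sqrt{\eps_n}$. Then $\kl(a,\theta_{j_n})\le\eps_n$. By the variational formula for relative entropy, the mean of $\log H_{n+1}$ for $V_n\sim\text{Bernoulli}(a)$ is at most $\log P_\theta H_{n+1}+\eps_n$. Moving from $a$ to $\alpha_{j_n}$ adds at most
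\[
(\sigma_n\sqrt{\xi_n\eps_n}+\delta_n)|\partial H_n|/\kappa\le\eps_n+b_n/\kappa^2+2\delta_n/\kappa.
\]
Finally, apply $\log s\le s-1$ to $s=P_\theta H_{n+1}/H_n$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:transfer}]
(i) Apply Lemma~\ref{lem:drift} to $H=\eta^4+Z+U(S)$ with $\kappa=\eta^4$. For $n<\tau$, we have $H_n\le2\eta^2$ and $Z_n<1$. Hence $H_n-P_\theta H_{n+1}=xb_n+w_n\rI((j_n,w_n)\in S)$. Moreover, $\kappa^{-2}\le x/(4\eta^2)$.

The quantity $\log(H_\tau/\kappa)$ is nonnegative, and it is at least $\frac1{10}\log x$ if $\tau\le N$. Also $\log(H_1/\kappa)\le\eta^{-4}(Z_1+u_\theta(S))$. Summing the lemma over $n<\tau$ therefore yields
\begin{equation}\label{eq:master}
\frac{\log x}{10}\,\Prob_\alpha(\tau\le N)+\frac1{4\eta^2}\Bigl(xE_\alpha\sum_{n<\tau}b_n+u'(S)\Bigr)\le2\Gamma .
\end{equation}

(ii) By scaling, assume $\varphi\le1$. Apply the lemma to $H=1\pm U(\varphi)\in[1/4,7/4]$ with $\kappa=1/4$. By \eqref{eq:master}, the error terms sum to $O(\Gamma)$, so
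\[
E_\alpha\log H_\tau\pm E_\alpha\sum_{n<\tau}\frac{w_n\varphi(j_n,w_n)}{H_n}\le\pm u_\theta(\varphi)+O(\Gamma).
\]
With the upper sign, $\log H_\tau\ge0$, which gives the first claim. With the lower sign, $E_\alpha\log H_\tau\ge-(\log4)\Prob_\alpha(\tau\le N)\ge-O(\Gamma)$, which gives the second.

(iii) By \eqref{eq:diff} and $0\le M\le1$,
\[
\mu_\theta(A)-\mu_\alpha(A)=M_1-E_\alpha M_{N+1}\le E_\alpha\sum_{n<\tau}\Delta_n|\partial M_n|+\Prob_\alpha(\tau\le N).
\]
By \eqref{eq:hyp}, $\Delta_n|\partial M_n|\le\lambda_n+\sqrt{b_n\eps_n}+\delta_n\le\lambda_n+\eta\eps_n+b_n/\eta+\delta_n$. The last three terms contribute $O(\eta\Gamma)$, by \eqref{eq:master} and the definition of $\Gamma$. Now use $\eta\lesssim1/\log x$ and the bound on $\Prob_\alpha(\tau\le N)$ in \eqref{eq:master}.
\end{proof}

It remains to control $Z_1$. This quantity does not involve sample sizes, so the next bound holds however the learner chooses them.

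\begin{lem}\label{lem:Z}
If $\theta$ is fixed and the $\xi_j$ are independent with $E\xi_j\lesssim x^{-3}$, then $EZ_1\lesssim1/x$.
\end{lem}

\begin{proof}
Let $r=1+1/\log T$, so that $\|\cdot\|_1\le e^2\|\cdot\|_r$ on vectors indexed by types. The triangle inequality gives $\|U_n\|_r^2\le\|P_\theta U_{n+1}\|_r^2+2w_n$. By Proposition~\ref{prop:standard}(iv),
\[
(r-1)E_\theta\sum_n\sigma_n^2\|\partial U_n\|_r^2\le E_\theta\sum_n\bigl(\|U_{n+1}\|_r^2-\|U_n\|_r^2+2w_n\bigr)\le2 .
\]
Hence $E_\theta\sum_n\sigma_n^2g_n^2\lesssim\log T$.

Put $f_n=Z_n-P_\theta Z_{n+1}\in[0,xb_n]$. Then $Z_1=E_\theta\sum_nf_n$, and
\[
E_\theta\sum_n\sigma_n^2(\partial Z_n)^2=E_\theta\sum_n\bigl(Z_{n+1}^2-(Z_n-f_n)^2\bigr)\le2Z_1 .
\]
For a fixed prefix, $\partial Z_n$ depends on $\xi$ only through rows of nodes after $n$. It is therefore independent of $\xi_n$. Averaging $Z_1\le xE_\theta\sum_nb_n$ over $\xi$ gives $EZ_1\lesssim x^{-2}(\log T+EZ_1)$. The claim follows because $x$ is large and $\log T\le2x$.
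\end{proof}

\subsection{Coverage by the first two phases}\label{sec:cover}

We now run Algorithm~\ref{alg:main} with $\alpha\sim\Pi$. For a random function $\varphi$ on types, write $\UU[\varphi]=Eu_\alpha(\varphi)$. A condition on $(j,w)$ inside the brackets stands for its indicator. Let $k_j$ be the number of visits to row $j$ in the second phase.

\begin{prop}\label{prop:cover}
For every $y>0$, we have $\UU[w(k_j+1)\le y]\lesssim y/x+p$.
\end{prop}

We first connect the algorithm to Proposition~\ref{prop:transfer}. Given $\alpha$, equip each row $j$ with an independent \emph{tape} of i.i.d.\ Bernoulli$(\alpha_j)$ values, one of which is read at each visit. Let $q_j(i)$ and $\xi_j$ be the quantities of Lemma~\ref{lem:row} for this tape. Let $\cF_t$ be the history of interventions and observations before round $t$, and let $i_j(t)$ be the number of visits to $j$ before round $t$.

In each round $t\in I_1\cup I_3$, draw the pair $(\theta^t,\xi^t)$ from the conditional law of $(\alpha,\xi)$ given $\cF_t$, using fresh randomness. The algorithm ignores $\xi^t$, so its behavior is unchanged. By construction,
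\begin{equation}\label{eq:swap}
(\cF_t,\theta^t,\xi^t)\ \text{ has the same law as }\ (\cF_t,\alpha,\xi).
\end{equation}
In particular, \eqref{eq:conf} holds almost surely with $a=\theta^t_j$, $\xi=\xi^t_j$, $i=i_j(t)$ and $q(i)=q_j(i)$.

Define $\eps_j(i)$ and $\delta_j(i)$ by \eqref{eq:epsdelta} with $a'=\alpha_j$ and $q=q_j(i)$. By Lemma~\ref{lem:error}, condition \eqref{eq:hyp} holds for $(\theta^t,\xi^t)$ with $\eps_j=\eps_j(i_j(t))$ and $\delta_j=\delta_j(i_j(t))$. We apply Proposition~\ref{prop:transfer} with an $\cF_t$-measurable set $S_t$, and call the resulting quantities $u'_t$ and $\Gamma_t$. We take $S_t=\emptyset$ for $t\in I_1$, and choose $S_t$ for $t\in I_3$ in Section~\ref{sec:final}.

Given $(\cF_t,\alpha,\theta^t,\xi^t)$, round $t$ is an experiment with $A(\theta^t)$ under $\alpha$. So the sums under $E_\alpha$ in Proposition~\ref{prop:transfer} become, in expectation, sums over actual visits. We call $i=i_j(t)$ the \emph{index} of a visit to $j$ in round $t$. The visits to one row have distinct indices, all below $T$.

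\begin{lem}\label{lem:gamma}
For $I\in\{I_1,I_3\}$, we have $\sum_{t\in I}E\Gamma_t\lesssim Tp+\eta^{-4}\sum_{t\in I}\UU[S_t]$.
\end{lem}

\begin{proof}
Lemma~\ref{lem:row}(i) gives
\begin{equation}\label{eq:moment}
E[\eps_j(i)^2\mid\alpha]\lesssim z^2/(i+1)^2 .
\end{equation}
Thus $\sum_{i<T}E\eps_j(i)\lesssim z\log T$. Let $s=\sigma(\alpha_j)^2$. By Markov's inequality, the second term of $\delta_j(i)$ has conditional mean $\lesssim\min\{s,z^2/(s(i+1)^2)\}$. Splitting the sum at $i+1=z/s$ shows that these means add up to $O(z)$. So $\sum_iE\delta_j(i)\lesssim z^2$.

By \eqref{eq:swap} and Lemma~\ref{lem:Z}, the term $Z_1$ has mean $O(1/x)$ in each round. By \eqref{eq:swap} again, $Eu_{\theta^t}(S_t)=\UU[S_t]$. Apart from this last term, the total is $\lesssim Cz\log T+\eta^{-4}Cz^2\lesssim Tp$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:cover}]
Let $\varphi_t$, $t\in I_1$, be $\cF_t$-measurable functions on types with values in $[0,1]$. Then \eqref{eq:swap}, Proposition~\ref{prop:transfer}(ii) and Lemma~\ref{lem:gamma} give
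\begin{equation}\label{eq:visits}
\sum_{t\in I_1}\UU[\varphi_t]\lesssim E\sum_{t\in I_1}\ \sum_{\text{visits }(j,w)\text{ in round }t}w\,\varphi_t(j,w)+Tp .
\end{equation}
We use this on each half of $I_1$, with $\varphi_t=0$ on the other half.

For $t\le T_0$, let $r_j(t)$ be the probability, given $\cF_t$, that round $t$ visits $j$. Put $r_j=\sum_{t\le T_0}r_j(t)$. Take $\varphi_t=\rI(wr_j(t)\le2y/T_0)$. A visit to $j$ then contributes at most $2y/(T_0r_j(t))$, so each round contributes at most $2yC/T_0$ in expectation. If $wr_j\le y$, then $\varphi_t(j,w)=1$ for at least half of the rounds $t\le T_0$. Hence \eqref{eq:visits} gives
\begin{equation}\label{eq:step1}
\UU[wr_j\le y]\lesssim y/x+p .
\end{equation}

Let $K'_j$ and $K_j$ be the numbers of visits to $j$ in the first $T_0$ and $2T_0$ rounds. For $T_0<t\le2T_0$, take
\[
\varphi_t=\rI\bigl(w(i_j(t)+1)\le y\ \text{ and }\ i_j(t)+1\le r_j\bigr).
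\]
At most $r_j$ visits to $j$ contribute, and each has weight at most $y/(K'_j+1)$. By Proposition~\ref{prop:standard}(iii),
\[
E\frac{r_j}{K'_j+1}\le2+2E(r_j/2-K'_j)_+\le4 .
\]
So the right-hand side of \eqref{eq:visits} is $\lesssim yC+Tp$. If $w(K_j+1)\le y<wr_j$, then $\varphi_t(j,w)=1$ in all these rounds. Together with \eqref{eq:step1}, this gives
\begin{equation}\label{eq:step2}
\UU[w(K_j+1)\le y]\lesssim y/x+p .
\end{equation}

Finally, let $\nu_j$ be the sum over $t\in I_1$ of the probability that $A_t$ visits $j$ under $\alpha$. The first two phases use the same interventions. Conditionally on $\alpha$, Proposition~\ref{prop:standard}(iii) therefore shows that each of $K_j\le2\nu_j+z$ and $\nu_j\le2k_j+2z$ fails with probability at most $e^{-z}$. The measure $u_\alpha$ is determined by $\alpha$ and has mass at most one, so the failures contribute at most $2e^{-z}$ to $\UU$. If neither fails, then $w(k_j+1)\le y$ implies $w(K_j+1)\le4y+5z$. The claim follows from \eqref{eq:step2}, since $z/x+e^{-z}\le p$.
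\end{proof}

\subsection{Proof of Theorem~\ref{thm:upper}}\label{sec:final}

\begin{proof}
Put $B=C\log T+C\sqrt x$. We show that the expected regrets of the interventions in the third phase add up to $O(B)$. Note that $\eta Tp\lesssim Tp/\log x\lesssim B$.

\medskip\noindent\emph{Choice of $S_t$.}
Divide $I_3$ into $O(\eta^{-4})$ intervals, called epochs, each of length $O(\eta^4T)$. Let $t^-$ be the first round of the epoch containing $t$, and put
\[
S_t=\{(j,w):w(i_j(t^-)+1)\le\eta^2<w(i_j(t)+1)\}.
\]
A type belongs to $S_t$ during at most one epoch, and only if $w(k_j+1)\le1$. Proposition~\ref{prop:cover} gives $\sum_{t\in I_3}\UU[S_t]\lesssim\eta^4Tp$. By Lemma~\ref{lem:gamma},
\begin{equation}\label{eq:gamma3}
\sum_{t\in I_3}E\Gamma_t\lesssim Tp .
\end{equation}
By \eqref{eq:swap}, the expected regret of $A_t$ equals $E[\mu_{\theta^t}(A_t)-\mu_\alpha(A_t)]$. In view of Proposition~\ref{prop:transfer}(iii) and \eqref{eq:gamma3}, it suffices to show that the terms $\lambda_n$ with $n<\tau$ have expected total $O(B)$ over the third phase.

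Consider such a visit, with type $(j,w)$ and index $i$, and write $\eps=\eps_j(i)$. We claim that
\begin{equation}\label{eq:split}
\lambda_n\le\eta(i+1)\eps^2+
\begin{cases}
w/\eta&\text{if }w(i+1)<\eta^{-4},\\[2pt]
4w\min\Bigl\{\eta,\sqrt{D(\theta^t_j,\alpha_j)/w}\Bigr\}&\text{otherwise.}
\end{cases}
\end{equation}
In the first case, use $\sqrt{w\eps}\le\eta\eps+w/\eta$ and $(i+1)\eps\ge1$. In the second case,
\[
\sqrt{w\eps}\le\eta w+\eps^2/(\eta^3w)\le\eta w+\eta(i+1)\eps^2.
\]
In addition, if $D=D(\theta_j^t,\alpha_j)\le w$, then \eqref{eq:hell} gives $\lambda_n\le4\sqrt{wD}$. These two bounds prove \eqref{eq:split}. By \eqref{eq:moment}, the terms $\eta(i+1)\eps^2$ have expected total $\lesssim\eta z^2C\log T\lesssim B$.

\medskip\noindent\emph{First case of \eqref{eq:split}.}
If $w(i+1)\le\eta^2$, then $w/\eta\le1/(i+1)$, and these visits contribute $O(C\log T)$. Visits with type in $S_t$ contribute $\sum_tEu'_t(S_t)/\eta\lesssim\eta Tp$, by Proposition~\ref{prop:transfer}(i) and \eqref{eq:gamma3}.

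Every other visit in this case has $w(i_j(t^-)+1)>\eta^2$. It therefore satisfies
\[
w<\eta^{-4}/(i+1),\qquad i_j(t^-)+1\le i+1<\eta^{-6}(i_j(t^-)+1).
\]
For one row and one epoch, the weights of such visits sum to $O(\eta^{-4}\log x)$. Their total contribution is $\lesssim C\eta^{-9}\log x\lesssim C\sqrt x$.

\medskip\noindent\emph{Second case of \eqref{eq:split}.}
Let $\tilde q_{j,t}$ be the mean of the values read from tape $j$ after the first phase and before round $t$, or $1/2$ if there are none. For a model $a$, put
\[
\psi_t^a(j,w)=\min\Bigl\{\eta,\sqrt{D(a_j,\tilde q_{j,t})/w}\Bigr\}.
\]
Since $\sqrt D$ is a metric, it suffices to bound $\sum_tEu'_t(\psi_t^{\theta^t})$ and $\sum_tEu'_t(\psi_t^\alpha)$.

Condition on $\alpha$ and the first phase. The unread parts of the tapes are then independent i.i.d.\ sequences, and the interventions of the second phase are fixed. For $j=(n,\pi)$, the count $k_j$ is determined by the tapes of nodes before $n$. It is thus independent of the unread part of tape $j$. So Lemma~\ref{lem:row}(i) applies to that part conditionally on $(\alpha,k_j)$. For $t\in I_3$, the mean $\tilde q_{j,t}$ uses at least $k_j$ of its values.

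Write $Y=w(k_j+1)$, a function on types that is $\cF_t$-measurable for $t\in I_3$. Integrating the tail bound of Proposition~\ref{prop:cover} gives
\begin{align}
\UU[\min\{\eta,Y^{-1/2}\}]&\lesssim\int_0^\infty\min\{1,s^{-2}x^{-1}\}\,ds+\eta p\lesssim x^{-1/2}+\eta p,\label{eq:int1}\\
\UU[\min\{\eta,(\sqrt xY)^{-1/3}\}]&\lesssim\int_0^\infty\min\{1,s^{-3}x^{-3/2}\}\,ds+\eta p\lesssim x^{-1/2}+\eta p.\label{eq:int2}
\end{align}

For the first sum, Proposition~\ref{prop:transfer}(ii) and \eqref{eq:swap} give $Eu'_t(\psi_t^{\theta^t})\lesssim\UU[\psi_t^\alpha]+\eta E\Gamma_t$. Conditioning on $(\alpha,k_j)$ and using Lemma~\ref{lem:row}(i), we get $\UU[\psi_t^\alpha]\lesssim\UU[\min\{\eta,Y^{-1/2}\}]$. By \eqref{eq:int1} and \eqref{eq:gamma3}, the first sum is $O(B)$.

For the second sum, write $D=D(\alpha_j,\tilde q_{j,t})$. The identity
\[
\sqrt{D/w}=\bigl(\sqrt x\,(k_j+1)D^2/w\bigr)^{1/4}\bigl((\sqrt xY)^{-1/3}\bigr)^{3/4}
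\]
implies
\[
w\psi_t^\alpha\le\sqrt x\,(k_j+1)D^2+w\min\{\eta,(\sqrt xY)^{-1/3}\}.
\]
Successive visits to row $j$ use distinct sample sizes in $\tilde q_{j,t}$. Given $(\alpha,k_j)$, the first term summed over these visits therefore has mean
\[
\lesssim\sqrt x\,(k_j+1)\sum_{i\ge k_j}(i+1)^{-2}\lesssim\sqrt x.
\]
Over all rows, this is $O(C\sqrt x)$. The second term contributes $O(B)$, by Proposition~\ref{prop:transfer}(ii), \eqref{eq:swap}, \eqref{eq:int2} and \eqref{eq:gamma3}.

\medskip\noindent\emph{The two bounds.}
We have shown that Algorithm~\ref{alg:main} satisfies
\[
E_{\alpha\sim\Pi}R_T(\alpha)\lesssim\frac B{T_0}\lesssim\frac{\log C+\log x}{x}+\frac1{\sqrt x}\lesssim\frac{C\log C}{T}+\sqrt{\frac CT}.
\]
This holds for every prior on the grid, and Algorithm~\ref{alg:main} is a mixture of deterministic learners. By von Neumann's minimax theorem, the prior-free learner obeys the same bound at every grid point.

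Now round an arbitrary $\alpha$ to the grid. By coupling, each $\mu_\alpha(A)$ changes by at most $NT^{-3}$, and the law of the entire run changes by at most $NT^{-2}$ in total variation. The regret thus changes by $O(1/T)$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}}\label{sec:lower}

Notation in this subsection is independent of Sections~\ref{sec:transfer}--\ref{sec:final}. We assume that $N$ is large, and $o(1)$ terms are uniform in $d$ and $T$. It suffices to prove the bound for each of the two terms separately.

A node of in-degree at most two can compute any Boolean function of two inputs. We can therefore build circuits inside the graph, and add isolated nodes at the front to reach exactly $N$ nodes.

For a power of two $K\ge2^d$, a \emph{bank} of $K$ arms is the following circuit. Its inputs are an enable bit and $\log_2K$ address bits. It has $K/2^{d-1}$ stochastic nodes, whose parents are the last $d-1$ address bits and a private select bit. A binary decoder reads the other inputs and turns on one select bit if the bank is enabled, and none otherwise. An unselected stochastic node equals $0$. The $K$ rows with select bit $1$ are the arms. An OR tree returns the value of the addressed arm.

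A bank has at most $c_1K/2^d$ nodes besides its inputs, for a universal $c_1\ge1$. Observing all its nodes reveals only its inputs and at most one pull of the addressed arm.

\paragraph{The first term}
Take one enabled bank with $K=\Theta(N2^d)$. Let its output be $V_N$, and let $\cA$ consist of the $K$ settings of the address. We use the standard argument of \cite{auer}. If all arms have mean $1/2$, some arm is pulled at most $3T/K$ times in expectation and is recommended with probability at most $3/K\le1/4$.

Raise its mean by $s=\min\{1/4,\sqrt{K/(96T)}\}$. The relative entropy between the two runs is at most $4s^2\cdot3T/K\le1/8$. By Pinsker's inequality, the arm is now recommended with probability at most $1/2$. The regret is at least $s/2$.

\paragraph{The instance for the second term}
Let $L$ be the largest power of two with $100^{2L}\le N^{1/20}$, so $L=\Theta(\log N)$. For $\ell=1,\dots,L$, put
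\[
h=\lceil100\log L\rceil,\qquad\gamma_\ell=100^{-\ell},\qquad m_\ell=h\gamma_\ell^{-2},\qquad m=8m_L\le N^{1/10}.
\]
There are $2L$ \emph{blocks}, each with $m$ banks of $K$ arms. Here $K$ is the largest power of two with $2Lmc_1K/2^d\le N/2$. A block has $Q=mK$ arms, and
\[
LQ=\Theta(N2^d),\qquad 2^dN^{4/5}\le K\le2^{2\sqrt N}.
\]
We may assume $T\le N2^dL^2$, since otherwise the first term of the theorem dominates. Then $T+1\le K^2$. Put
\[
c_0=e^{-25},\qquad\Lambda=\lceil T/L\rceil,\qquad\rho=\min\left\{1,\frac{c_0LQ}{12h\Lambda}\right\}\gtrsim\min\left\{1,\frac{N2^d\log N}{T\log\log N}\right\}.
\]

An intervention specifies, for every block $b$ and every $\ell$, a set $S_{b,\ell}$ of $m_\ell$ arms in distinct banks of block $b$. It does so by fixing an enable bit and an address for each pair of a bank and a value of $\ell$. The set $\cA$ contains all such choices.

In an experiment, a coin with success probability $\rho$ is tossed, and an offset $s\in\{0,\dots,L-1\}$ is drawn uniformly using fair coins. If the first coin succeeds, tests $\ell=1,\dots,L$ are run until one fails. Test $\ell$ pulls the arms of $S_{s+\ell,\ell}$, and passes if at least $m_\ell(1+\gamma_\ell)/2$ of them return $1$. The target is $1$ exactly when all $L$ tests are run and pass.

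The tests use distinct blocks in increasing order, so the circuit is acyclic. The input bits, the multiplexers that feed the banks, and the counters need $O(L^2m\log K+L^2m^2)=o(N)$ further nodes of in-degree at most two.

We draw the model at random. Independently, each arm has \emph{level} $\ell$ and mean $1/2+\gamma_\ell$ with probability $4m_\ell/Q$, for $\ell=1,\dots,L$. Otherwise it has level $0$ and mean $1/2$. Level $0$ has probability at least $1/2$.

Call the model \emph{typical} if, in every block and for every $\ell\ge1$, at most $8m_\ell$ arms have level $\ell$ and at least $m_\ell$ banks contain such an arm. A bank contains one with probability at least $1-e^{-4m_\ell/m}\ge3m_\ell/m$. By Proposition~\ref{prop:standard}(ii), the model is typical with probability $1-o(1)$.

Call $S_{b,\ell}$ \emph{weak} if fewer than $m_\ell/8$ of its arms have level $\ell$. The first lemma shows that weak sets rarely pass.

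\begin{lem}\label{lem:weak}
In a typical model, some intervention has mean reward at least $0.9\rho$, and a test on a weak set passes with probability at most $10^{-5}$.
\end{lem}

\begin{proof}
Let each $S_{b,\ell}$ consist of arms of level $\ell$. By Hoeffding's inequality, each test fails with probability at most $e^{-h/2}$, and $Le^{-h/2}\le0.1$.

In a weak set, the sum of the means exceeds $m_\ell/2$ by at most
\[
\frac{m_\ell\gamma_\ell}8+\frac{m_\ell\gamma_\ell}{100}+\sum_{1\le k<\ell}8m_k\gamma_k\le m_\ell\gamma_\ell\Bigl(\frac18+\frac1{100}+\frac8{99}\Bigr)\le\frac{m_\ell\gamma_\ell}4 .
\]
So the test passes with probability at most $e^{-h/8}\le10^{-5}$.
\end{proof}

The second lemma shows that many pulls are needed to find a set that is not weak. We regard the recommendation as the intervention of round $T+1$.

\begin{lem}\label{lem:search}
For any learner, the following holds with probability $1-o(1)$, simultaneously for all $b$, $\ell$ and $t\le T+1$. If block $b$ has received at most $c_0Q\gamma_\ell^{-2}$ pulls before round $t$, then the set $S_{b,\ell}$ of round $t$ is weak.
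\end{lem}

\begin{proof}
Fix $b$ and $\ell$, and put $n_0=\gamma_\ell^{-2}$. Give each arm a tape of outcomes. Call an arm of block $b$ \emph{conspicuous} if its first $n_0$ outcomes contain more than $n_0/2+4\sqrt{n_0}$ ones. By Hoeffding's inequality, an arm of level $\ell$ is conspicuous with probability at most $e^{-18}$.

For an inconspicuous prefix with $k$ ones, the likelihood ratio of level $\ell$ to level $0$ is at most $e^{2\gamma_\ell(2k-n_0)}\le e^{16}$. Given such a prefix, level $\ell$ therefore has probability at most
\[
\zeta=8e^{16}m_\ell/Q\le e^{16}/K.
\]

At the start, expose the learner's randomness, all coins, the levels and tapes in all other blocks, and the first $n_0$ outcomes of each arm in block $b$. Say that an arm is \emph{opened} at its $(n_0+1)$-st pull, with simultaneous pulls ordered by bank. At that moment, expose its level and its whole tape.

The exposed information determines the run up to the next opening, including which arm is opened. Given this information, the unopened arms are thus independent, and each has its conditional law given its own prefix. We apply the last bound of Proposition~\ref{prop:standard}(ii) to three counts.
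\begin{itemize}
\item The number of conspicuous arms of level $\ell$ is binomial with mean at most $4e^{-18}m_\ell$. It reaches $m_\ell/24$ with probability at most $2^{-m_\ell/24}$.
\item Among the first $\lfloor c_0Q\rfloor$ opened arms, the number of inconspicuous arms of level $\ell$ is dominated by a binomial with mean at most $c_0Q\zeta=8e^{-9}m_\ell$. It reaches $m_\ell/24$ with probability at most $2^{-m_\ell/24}$.
\item In the set $S_{b,\ell}$ of a fixed round, the number of inconspicuous arms of level $\ell$ not opened before that round is dominated by a binomial with parameters $m_\ell$ and $\zeta$. It reaches $m_\ell/24$ with probability at most $(24e\zeta)^{m_\ell/24}\le K^{-3}$.
\end{itemize}
After at most $c_0Qn_0$ pulls, at most $c_0Q$ arms have been opened. The three counts then cover every arm of level $\ell$ in $S_{b,\ell}$. A union bound over $b$, $\ell$ and the at most $K^2$ rounds gives failure probability at most $2L^2(2\cdot2^{-m_1/24}+1/K)=o(1)$.
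\end{proof}

\begin{proof}[Proof of the second term of Theorem~\ref{thm:lower}]
Put round $t\le T$ in stage $\lceil t/\Lambda\rceil\le L$, and round $T+1$ in stage $L$. Call a round of stage $k$ \emph{blocked} if its sets $S_{b,\ell}$ are weak for all $b$ and all $\ell\ge k$. We show that, with probability $1-o(1)$, every round is blocked.

Condition on a typical model. In a blocked round of stage $k$, reaching test $\ell>k$ requires passing $\ell-k$ tests on weak sets. By Lemma~\ref{lem:weak}, the conditional expected number of pulls in a given block is at most
\[
\frac\rho L\Bigl(\sum_{\ell\le k}m_\ell+\sum_{\ell>k}10^{-5(\ell-k)}m_\ell\Bigr)\le\frac{2\rho m_k}L .
\]
Let $Y_{b,k}$ count the pulls in block $b$ during the blocked rounds $t\le T$ of stages $1,\dots,k$. Its increments are at most $m$. Their conditional means sum to at most $3\Lambda\rho m_k/L\le c_0Q\gamma_k^{-2}/4$. Proposition~\ref{prop:standard}(iii), applied to $Y_{b,k}/m$, gives
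\[
\Prob(Y_{b,k}>c_0Q\gamma_k^{-2})\le e^{-c_0K/2}.
\]
So with probability $1-o(1)$, the model is typical, the event of Lemma~\ref{lem:search} holds, and $Y_{b,k}\le c_0Q\gamma_k^{-2}$ for all $b$ and $k$.

On this event we use induction on $t$. Suppose that round $t$ is in stage $k$ and all earlier rounds are blocked. Then block $b$ has so far received at most $Y_{b,k}\le c_0Q\gamma_\ell^{-2}$ pulls, for every $\ell\ge k$. By Lemma~\ref{lem:search}, round $t$ is blocked too.

In particular, all sets $S_{b,L}$ of the recommendation are weak. By Lemma~\ref{lem:weak}, its mean reward is at most $10^{-5}\rho$, while the optimum is at least $0.9\rho$. The regret averaged over the random model is therefore at least $\rho/2$, and so some model forces regret at least $\rho/2$.
\end{proof}

\section{Conclusion}

For causal bandits with arbitrary interventions and $C$ unknown conditional probabilities, the worst-case simple regret is $\Theta(\sqrt{C/T})$ once $T\ge C\log^2C$. For in-degree $O(\log N)$, this threshold is sharp up to a factor $O((\log\log N)^2)$, because a second term takes over at smaller budgets. Two questions remain open. Our bounds on the second term differ by a factor $\log\log N$ at such in-degrees, and by more at larger ones. Also, the prior-free learner comes from a very large linear program, and we do not know whether an efficient algorithm attains the same bound.

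\end{document}
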